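# Best approximation by regular fuzzy neural networks with fuzzy inputs: a solution of the Buckley–Hayashi problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions of fuzzy numbers can be approximated by regular fuzzy neural networks (RFNNs). They are exactly the continuous functions whose output at each level depends only on the input at that level. More generally, the best uniform error for any continuous fuzzy function on any compact set is one half of an explicit two-point defect. Four layers suffice for one input, and five layers for any number of inputs. We also find the exact best error in the fuzzy integral norm, for measurable functions and every finite continuous fuzzy measure. This rests on a Lusin theorem with no additivity hypothesis.

*Keywords:* Regular fuzzy neural network; Best approximation; Fuzzy measure; Lusin's theorem; Fuzzy integral

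## 1 Introduction

An RFNN is a feedforward network in which every sum, product and activation acts on fuzzy numbers through the extension principle. Buckley and Hayashi [3] asked whether such networks can approximate continuous fuzzy functions. They found that RFNNs preserve inclusion and so are not universal, which left the problem of describing what RFNNs do approximate. Liu [13] showed that preserving inclusion is not sufficient. Positive results and characterizations for particular four-layer classes were obtained by Liu [13, 15] and by Huang and Wu [7]. For real inputs there is no obstruction. This was proved for continuous functions in [14, 8], and by Li, Li and Yasuda [10] for measurable functions, in the fuzzy integral norm of a sub-additive fuzzy measure (see also [4]). To our knowledge, the closure of the class of all RFNNs with fuzzy inputs has not been described.

In this paper we describe that closure (Theorem 3.2). We also compute the distance to it, uniformly on compact sets (Theorem 3.1) and in fuzzy mean (Theorem 3.3). There are exactly two obstructions: nested input cuts must give nested output cuts, and intersecting input cuts must give intersecting output cuts. No choice of depth, activation or fuzzy weights improves on three hidden sigmoidal layers with real weights and fuzzy thresholds. For approximable Lipschitz functions of $n$ fuzzy inputs, $O(\epsilon^{-2n})$ parameters give accuracy $\epsilon$. This is sharp up to a logarithm for piecewise polynomial sigmoids at bounded depth (Theorem 4.1).

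Several ideas come from other fields. Slicing a function and detecting boxes is the method of the interval approximation theorems [1, 21], whose target is the range map of a real function. A similar construction for monotone networks is in [16], and Mukaidono's regular ternary functions [18] are a discrete analogue of our class. The principle that the best error is half the largest violation is classical in isotone approximation [20].

## 2 Preliminaries

Let $T$ be a Borel subset of a complete separable metric space, with Borel $\sigma$-algebra $\mathcal B$. A ***fuzzy measure*** is an increasing set function $\mu:\mathcal B\to[0,\infty]$ with $\mu(\emptyset)=0$. It is ***continuous*** if $\mu(E_k)\to\mu(E)$ whenever $E_k\uparrow E$ or $E_k\downarrow E$. The ***fuzzy integral*** of a Borel function $g\ge0$ is
$$(S)\int_T g\,d\mu=\sup_{a\ge0}\,[a\wedge\mu(\{g\ge a\})].$$

Earlier Lusin theorems for fuzzy measures assume weak null-additivity or a related condition [12, 11, 4]. We remove such conditions by the device used in Choquet's capacitability theorem.

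**Theorem 2.1 (Lusin's theorem)**

(1) *Let $\mu$ be finite and continuous, and let $f$ be a Borel map from $T$ to a separable metric space. For every $E\in\mathcal B$ and $\epsilon>0$ there is a compact $K\subset T\setminus E$ such that $f|_K$ is continuous and $\mu(T\setminus K)\le\mu(E)+\epsilon$.*

(2) *For an arbitrary fuzzy measure, this conclusion holds for $E=\emptyset$ and all $f,\epsilon$ if and only if $\mu$ has the Egoroff property: every everywhere convergent sequence of real Borel functions converges uniformly off a set of arbitrarily small measure.*

**Proof.** We use two theorems of Lusin and Souslin [9, 13.7 and 15.2]. A Borel set in a Polish space is a continuous bijective image of a closed subset of $\mathbb N^{\mathbb N}$, and the inverse of such a bijection is Borel.

Apply the first theorem to the graph of $f$ over $T\setminus E$. We obtain a closed set $C\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\psi:C\to T\setminus E$ such that $f\circ\psi$ is continuous. Write $\psi^{-1}=(h_1,h_2,\dots)$. For any integers $m_k$, the set
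$$K=\{x\in T\setminus E: h_k(x)\le m_k\text{ for all }k\}$$
is the image of a compact set, on which $\psi$ is a homeomorphism. Hence $K$ is compact and $f|_K$ is continuous.

(1) Put $E_0=E$ and $E_k=E_{k-1}\cup\{h_k>m_k\}$. As $m_k\to\infty$, the set $E_k$ decreases to $E_{k-1}$. So the $m_k$ can be chosen successively with $\mu(E_k)<\mu(E)+\epsilon$. Since $E_k\uparrow T\setminus K$, the claim follows.

(2) The functions $g_m=\sup\{1/k:h_k>m\}$, with $\sup\emptyset=0$, tend to zero everywhere. If they do so uniformly on $G$, then each $h_k$ is bounded on $G$, and $G$ lies in one of the sets $K$. Conversely, let $f_j\to f_\infty$ everywhere. Apply the Lusin property to the map $(\sup_{j\ge m}|f_j-f_\infty|)_m$ into $\mathbb R^{\mathbb N}$, and use Dini's theorem on $K$. □

## 3 Best approximation by regular fuzzy neural networks

Let $\mathcal F_0(\mathbb R)$ be the set of bounded fuzzy numbers. An element $\tilde A$ is given by its cuts $[\tilde A]_\alpha$, $0<\alpha\le1$. These form a bounded, decreasing, left-continuous family of nonempty compact intervals, and every such family occurs. The metric
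$$d(\tilde A,\tilde B)=\sup_\alpha d_H([\tilde A]_\alpha,[\tilde B]_\alpha),$$
where $d_H$ is the Hausdorff metric, is complete but not separable [5]. On $\mathcal F_0(\mathbb R)^n$ we take the maximum over the coordinates.

A cut of $\tilde X\in\mathcal F_0(\mathbb R)^n$ is a ***box***, that is, a product of compact intervals. We identify a box $B$ with the input all of whose cuts equal $B$. We write $B^r$ for the closed $r$-neighbourhood of $B$ in the maximum norm.

We also need the right limits
$$[\tilde A]_{\alpha+}=\operatorname{cl}\bigcup_{\beta>\alpha}[\tilde A]_\beta\qquad(0\le\alpha<1).$$
Order the symbols by $\alpha<\alpha+<\beta$ whenever $\alpha<\beta$, and let
$$\Lambda=\{\alpha:0<\alpha\le1\}\cup\{\alpha+:0\le\alpha<1\}$$
be the set of ***levels***. This is the split interval. It is order complete, hence compact in the order topology. For real $\gamma\in[0,1)$, the set $\{s>\gamma\}=\{s\ge\gamma+\}$ is both open and closed. The map $s\mapsto[\tilde X]_s$ is continuous on $\Lambda$. Since $d_H([\tilde X]_s,[\tilde Y]_s)\le d(\tilde X,\tilde Y)$, the cut $[\tilde X]_s$ is jointly continuous in $(\tilde X,s)$.

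The extension of a continuous function $f:\mathbb R^k\to\mathbb R$ satisfies
$$[f(\tilde A_1,\dots,\tilde A_k)]_s=f([\tilde A_1]_s\times\dots\times[\tilde A_k]_s)\qquad(s\in\Lambda).\tag{3.1}$$
For ordinary levels this is Nguyen's theorem [19], and for the others it follows by taking limits. In particular, extensions are $d$-continuous.

**Definition 3.1** A ***regular formula*** is a function built from the inputs $\tilde X_1,\dots,\tilde X_n$ and fuzzy constants by finitely many extensions of continuous functions. The class of regular formulas is denoted by $\mathcal R$.

For continuous $\sigma$, let $\mathcal N_0[\sigma]$ consist of the functions $\sum_i\tilde W_i\tilde X_i+\tilde\Theta$. Let $\mathcal N_{k+1}[\sigma]$ consist of the finite sums
$$\sum_j\tilde W_j\,\sigma(\tilde H_j)+\tilde\Theta,\qquad\tilde H_j\in\mathcal N_k[\sigma].$$
Thus $\mathcal N_k[\sigma]\subset\mathcal R$ is the class of RFNNs with $k$ hidden layers, or $k+2$ layers in all.

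Finally, $\mathcal N_*[\sigma]$ consists of the networks with real weights and fuzzy thresholds that have two hidden layers if $n=1$, and three if $n\ge2$.

Unless stated otherwise, $\sigma$ is ***sigmoidal***: bounded, continuous, nondecreasing and nonconstant.

For compact intervals $I,J$ put
$$\operatorname{ex}(I,J)=\min\{r\ge0:I\subset J^r\},\qquad \operatorname{gap}(I,J)=\min\{|x-y|:x\in I,\ y\in J\}.$$

**Definition 3.2** Let $K\subset\mathcal F_0(\mathbb R)^n$ and $\tilde F:K\to\mathcal F_0(\mathbb R)$. The ***defect*** $D(\tilde F;K)$ is the supremum, over $\tilde X,\tilde Y\in K$ and $s,t\in\Lambda$, of the numbers

- $\operatorname{ex}([\tilde F(\tilde X)]_s,[\tilde F(\tilde Y)]_t)$, where $[\tilde X]_s\subset[\tilde Y]_t$ and $s\ge t$;
- $\operatorname{gap}([\tilde F(\tilde X)]_s,[\tilde F(\tilde Y)]_t)$, where $[\tilde X]_s\cap[\tilde Y]_t\ne\emptyset$.

We put $D(\tilde F;\emptyset)=0$, and write $d_K(\tilde F,\tilde H)=\sup_{\tilde X\in K}d(\tilde F(\tilde X),\tilde H(\tilde X))$.

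**Proposition 3.1** *For every $K$, $\tilde F$ and $\tilde H\in\mathcal R$, we have $D(\tilde F;K)\le2d_K(\tilde F,\tilde H)$.*

**Proof.** By (3.1) and induction on the formula, $[\tilde H(\tilde X)]_s=h_s([\tilde X]_s)$ for interval-valued maps $h_s$ satisfying
$$h_s(B)\subset h_t(B')\qquad\text{if }B\subset B'\text{ and }s\ge t.$$
If $x\in B\cap B'$, then $h_1(\{x\})\subset h_s(B)\cap h_t(B')$ for all $s,t$. So $\tilde H$ has defect zero. Moving the endpoints of both intervals by at most $e$ changes $\operatorname{ex}$ and $\operatorname{gap}$ by at most $2e$. □

We now prove the converse. In the next two propositions, $K$ is compact, $\tilde F$ is continuous, $e>D(\tilde F;K)/2$, and $c\in\mathbb R$. For $z=(\tilde X,s)$ in the compact space $Z=K\times\Lambda$, write
$$B_z=[\tilde X]_s,\qquad[L_z,U_z]=[\tilde F(\tilde X)]_s.$$
These depend continuously on $z$. Put
$$Z^+=\{z:L_z\ge c+e\},\qquad Z^-=\{z:U_z\le c-e\}.$$

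**Proposition 3.2** *There are $\rho>0$ and finite families $\mathcal A^+,\mathcal A^-$ of pairs $(A,\gamma)$, where $A$ is a box and $\gamma\in[0,1)$, with the following properties.*

(a) *Every box of $\mathcal A^+$ is at distance greater than $\rho$ from every box of $\mathcal A^-$.*

(b) *If $z=(\tilde X,s)\in Z^\pm$, then $B_z^\rho\subset A$ and $s>\gamma$ for some $(A,\gamma)\in\mathcal A^\pm$.*

(c) *Let $z=(\tilde X,s)\in Z$ satisfy $B_z\subset A^\rho$ and $s>\gamma$. If $(A,\gamma)\in\mathcal A^+$, then $L_z>c-e$. If $(A,\gamma)\in\mathcal A^-$, then $U_z<c+e$.*

**Proof.** For $z\in Z^+$ and $z'\in Z^-$, the output cuts have gap at least $2e>D(\tilde F;K)$. So $B_z$ and $B_{z'}$ are disjoint. By compactness, all such pairs of boxes are separated by at least $6r_0$ for some $r_0>0$.

Fix $w=(\tilde Y,t)\in Z^+$. For $0<r\le r_0$ and real $\gamma\in[0,1)$ with $\gamma<t$, consider the compact set
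$$\{z=(\tilde X,s):L_z\le c-e,\ B_z\subset B_w^{3r},\ s>\gamma\}.$$
These sets shrink as $r$ decreases and $\gamma$ increases. A point common to all of them would satisfy $B_z\subset B_w$, $s\ge t$ and $L_w-L_z\ge2e$. This contradicts $2e>D(\tilde F;K)$. Hence the set is empty for some $r=r_w$ and $\gamma=\gamma_w$.

The set $\{z:B_z\subset B_w^{r_w},\ s>\gamma_w\}$ is a neighbourhood of $w$. Cover $Z^+$ by finitely many such sets, and let $\mathcal A^+$ consist of the corresponding pairs $(B_w^{2r_w},\gamma_w)$. Construct $\mathcal A^-$ from $Z^-$ in the same way, with $U_z\ge c+e$ in place of $L_z\le c-e$. Then (a)–(c) hold when $\rho$ is the least of $r_0$ and the radii used. □

For $\eta>0$, choose real $p,q,\lambda$ so that $\varphi(x)=p\,\sigma(\lambda x)+q$ is nondecreasing and
$$0\le\varphi\le1,\qquad\varphi\le\eta\ \text{ on }(-\infty,-\eta],\qquad\varphi\ge1-\eta\ \text{ on }[\eta,\infty).\tag{3.2}$$
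Then $\varphi([l,u])=[\varphi(l),\varphi(u)]$. Real scalars distribute over sums of fuzzy numbers, so applying $\varphi$ to a network adds one hidden layer.

**Proposition 3.3** *There is a network $\tilde Q$ with real weights, having one hidden layer if $n=1$ and two otherwise, whose cuts $[\tilde Q(\tilde X)]_s=[Q_z^-,Q_z^+]$ satisfy, for all $z\in Z$,*
$$\begin{aligned}
L_z\ge c+e&\ \Rightarrow\ Q_z^-\ge\tfrac14,&\qquad L_z\le c-e&\ \Rightarrow\ Q_z^-\le-\tfrac14,\\
U_z\ge c+e&\ \Rightarrow\ Q_z^+\ge\tfrac14,&\qquad U_z\le c-e&\ \Rightarrow\ Q_z^+\le-\tfrac14.
\end{aligned}$$

**Proof.** We use only properties (a)–(c).

*The case $n\ge2$.* Let $N$ be the total number of pairs. Take $\eta\le\rho$ with $(2n+1)\eta\le\frac12$ and $N\eta\le\frac14$. Let $\tilde C_\gamma$ be the fuzzy number with cut $\{1\}$ for $s>\gamma$ and cut $[0,1]$ otherwise. To a pair $(A,\gamma)$ with $A=\prod_i[a_i,b_i]$ assign the network
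$$\tilde P=\varphi\Big(\sum_{i=1}^n\big[\varphi(\tilde X_i-a_i)+\varphi(b_i-\tilde X_i)\big]+\tilde C_\gamma-2n-\tfrac12\Big).$$
If $B_z=\prod_i[l_i,u_i]$, its cut at level $s$ has endpoints
$$\begin{aligned}
P^-&=\varphi\Big(\sum_i[\varphi(l_i-a_i)+\varphi(b_i-u_i)]+\mathbf 1_{\{s>\gamma\}}-2n-\tfrac12\Big),\\
P^+&=\varphi\Big(\sum_i[\varphi(u_i-a_i)+\varphi(b_i-l_i)]+1-2n-\tfrac12\Big).
\end{aligned}$$
From (3.2) we obtain:

- (P1) If $B_z^\rho\subset A$ and $s>\gamma$, then $P^-\ge1-\eta$.
- (P2) If $B_z\not\subset A^\rho$ or $s\le\gamma$, then $P^-\le\eta$.
- (P3) If $B_z\cap A^\rho=\emptyset$, then $P^+\le\eta$.

Indeed, in (P1) the outer argument is at least $\frac12-2n\eta$. In (P2) and (P3), one of the $2n+1$ summands is at most $\eta$, so the argument is at most $\eta-\frac12$.

Put
$$\tilde Q=\sum_{\mathcal A^+}\tilde P-\sum_{\mathcal A^-}\tilde P+[-\tfrac12,\tfrac12].$$
Then
$$Q_z^-=\sum_{\mathcal A^+}P^--\sum_{\mathcal A^-}P^+-\tfrac12,\qquad -Q_z^+=\sum_{\mathcal A^-}P^--\sum_{\mathcal A^+}P^+-\tfrac12.$$
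If $L_z\ge c+e$, then (b) gives a pair of $\mathcal A^+$ satisfying (P1), and by (a) every pair of $\mathcal A^-$ satisfies (P3). Thus $Q_z^-\ge\frac12-N\eta$. If $L_z\le c-e$, then by (c) every pair of $\mathcal A^+$ satisfies (P2), and $Q_z^-\le N\eta-\frac12$. Exchanging the two families proves the assertions about $Q_z^+$.

*The case $n=1$.* Here fuzzy thresholds take the place of a layer. Choose $M$ so that $[-M,M]$ contains every $B_z^\rho$ and every interval of $\mathcal A^\pm$. Let $G\subset[-M,M]$ be a finite set meeting every closed subinterval of length $\rho/2$. For $\xi\in G$ put
$$\begin{aligned}
p_\xi(s)&=\max\big(\{-M\}\cup\{b:([a,b],\gamma)\in\mathcal A^+,\ \gamma<s,\ a\le\xi\}\big),\\
q_\xi(s)&=\min\big(\{M\}\cup\{a':([a',b'],\gamma)\in\mathcal A^-,\ \gamma<s,\ b'\ge\xi\}\big).
\end{aligned}$$
Disjoint intervals $[a,b]$ and $[a',b']$ with $a\le\xi\le b'$ satisfy $b<a'$. Hence $p_\xi\le q_\xi$. The intervals $[p_\xi(\alpha),q_\xi(\alpha)]$ decrease and are left-continuous, and the formulas at $\alpha+$ give their right limits. So they are the cuts of a fuzzy number $\tilde\Theta_\xi$.

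Take $\eta\le\rho/2$ with $(|G|+1)\eta\le\frac12$, and put
$$\tilde Q=\sum_{\xi\in G}\big[\varphi(\tilde X-\xi)-\varphi(\tilde X-\tilde\Theta_\xi)\big].$$
For $B_z=[l,u]$ we have
$$Q_z^-=\sum_\xi[\varphi(l-\xi)-\varphi(u-p_\xi(s))],\qquad Q_z^+=\sum_\xi[\varphi(u-\xi)-\varphi(l-q_\xi(s))].$$

Suppose $L_z\ge c+e$, and take $([a,b],\gamma)$ from (b). Then $\varphi(u-p_\xi(s))\le\eta$ for $\xi\ge a$, and $\varphi(l-\xi)\ge1-\eta$ for $\xi\le a+\rho/2$. So every summand of $Q_z^-$ is at least $-\eta$, and one is at least $1-2\eta$. Thus $Q_z^-\ge\frac12$.

Suppose $L_z\le c-e$. If $\xi\le l+\rho$, every pair counted in $p_\xi(s)$ has $a-\rho\le l$, so (c) forces $u>b+\rho$. Also $u\ge-M+\rho$. Hence $\varphi(u-p_\xi(s))\ge1-\eta$ for these $\xi$. For $\xi\ge l+\rho/2$ we have $\varphi(l-\xi)\le\eta$. So every summand is at most $\eta$, and one is at most $2\eta-1$. Thus $Q_z^-\le-\frac12$.

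The estimates for $Q_z^+$ are the mirror images, with $q_\xi$ in place of $p_\xi$. The decisive summand has $\xi\in[b'-\rho/2,b']$ when $U_z\le c-e$, and $\xi\in[u-\rho,u-\rho/2]$ when $U_z\ge c+e$. □

We can now prove the main result.

**Theorem 3.1** *Let $\sigma$ be sigmoidal, $K\subset\mathcal F_0(\mathbb R)^n$ nonempty and compact, and $\tilde F:K\to\mathcal F_0(\mathbb R)$ continuous. Then*
$$\inf_{\tilde H\in\mathcal N_*[\sigma]}d_K(\tilde F,\tilde H)=\inf_{\tilde H\in\mathcal R}d_K(\tilde F,\tilde H)=\tfrac12D(\tilde F;K).$$

**Proof.** Proposition 3.1 gives the lower bound. Let $e>D(\tilde F;K)/2$, and let $[-R,R]$, $R>0$, contain all output cuts. Put $h=2R/m$ and $c_j=-R+jh$ for $1\le j\le m$. Let $\tilde Q_j$ be given by Proposition 3.3 for $c=c_j$. Take $\varphi$ as in (3.2) with $\eta\le\min(1/4,1/m)$, and define
$$\tilde H=-R+h\sum_{j=1}^m\varphi(\tilde Q_j)\in\mathcal N_*[\sigma].$$
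The lower endpoint of its cut at $z$ is $H_z^-=-R+h\sum_j\varphi(Q_{j,z}^-)$.

The $j$th summand is at least $1-\eta$ if $c_j\le L_z-e$, which holds for at least $(L_z-e+R)/h-1$ indices. It is at most $\eta$ unless $c_j<L_z+e$, which holds for at most $(L_z+e+R)/h$ indices. Hence $|H_z^--L_z|\le e+2h$. The same count applies to the upper endpoint and $U_z$. Therefore
$$d_K(\tilde F,\tilde H)\le e+2h.\tag{3.3}$$
Let $m\to\infty$ and $e\downarrow D(\tilde F;K)/2$. □

In particular, the best error on $K$ is the supremum of the best errors on its subsets with at most two points. For finite $K$, the theorem gives the optimal training error in closed form.

**Example 3.1** In each of the following cases the best error is $\frac12$.

(i) Let $K$ be the triangular numbers supported in $[0,1]$, including degenerate ones, and let $\tilde F(\tilde X)=\operatorname{supp}\tilde X$. This map is 1-Lipschitz and preserves inclusion. Two inputs with core $\{0\}$ can have outputs $\{0\}$ and $[0,1]$, so no network does better than the constant $\frac12$.

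(ii) Send the intervals $[0,2]$ and $[1,3]$ to $0$ and $1$. Only the gap part of the defect is nonzero.

(iii) Let $\tilde Y=\tilde F(\tilde Y)=[0,1]$ and $[\tilde X]_\alpha=[0,\min(1,2-2\alpha)]$. Let $\tilde F(\tilde X)$ have cut $[0,1]$ for $\alpha\le\frac12$ and cut $\{0\}$ otherwise. The defect is visible only through the level $\frac12+$.

**Definition 3.3** A function $\tilde F:\mathcal F_0(\mathbb R)^n\to\mathcal F_0(\mathbb R)$ is ***levelwise*** if, for each $\alpha\in(0,1]$,
$$[\tilde X]_\alpha=[\tilde Y]_\alpha\quad\text{implies}\quad[\tilde F(\tilde X)]_\alpha=[\tilde F(\tilde Y)]_\alpha.$$

The next theorem answers the question of Buckley and Hayashi.

**Theorem 3.2** *For $\tilde F:\mathcal F_0(\mathbb R)^n\to\mathcal F_0(\mathbb R)$ and sigmoidal $\sigma$, the following are equivalent.*

(1) *On every bounded set, $\tilde F$ is a uniform limit of networks in $\mathcal N_*[\sigma]$.*

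(2) *On every compact set, $\tilde F$ is a uniform limit of regular formulas.*

(3) *$\tilde F$ is continuous and levelwise.*

**Proof.** Clearly (1) implies (2). Regular formulas are continuous and levelwise. Applying (2) to convergent sequences with their limits, and to two-point sets, gives (3).

Assume (3). We first show that $\tilde F$ preserves inclusion of boxes. Let $B\subset B'$ and $0<\gamma<\alpha\le1$. Let $\tilde X$ have cut $B'$ at levels up to $\gamma$, and cut $B$ above $\gamma$. Then
$$[\tilde F(B)]_\alpha=[\tilde F(\tilde X)]_\alpha\subset[\tilde F(\tilde X)]_\gamma=[\tilde F(B')]_\gamma.$$
Letting $\gamma\uparrow\alpha$ gives $[\tilde F(B)]_\alpha\subset[\tilde F(B')]_\alpha$. Consequently $[\tilde F(B)]_s\subset[\tilde F(B')]_t$ for all $s\ge t$ in $\Lambda$. Moreover, if two boxes share a point $x$, all their output cuts contain $[\tilde F(x)]_1$.

Thus $D(\tilde F;K)=0$ for the compact set $K$ of all boxes in $[-M,M]^n$. Theorem 3.1 gives $\tilde H\in\mathcal N_*[\sigma]$ with $d_K(\tilde F,\tilde H)\le\epsilon$. Let $\tilde X$ be any input supported in $[-M,M]^n$, and put $B=[\tilde X]_\alpha$. Both functions are levelwise, so
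$$d_H([\tilde F(\tilde X)]_\alpha,[\tilde H(\tilde X)]_\alpha)=d_H([\tilde F(B)]_\alpha,[\tilde H(B)]_\alpha)\le\epsilon.$$
This proves (1). □

We turn to approximation in fuzzy mean. Let $T$ be a Borel subset of a closed separable subset of $\mathcal F_0(\mathbb R)^n$. Examples are $\mathbb R^n$, the trapezoidal inputs, and all inputs whose cuts vary continuously with $\alpha$. Let $\mathcal L(T)$ be the set of Borel maps $T\to\mathcal F_0(\mathbb R)$ with separable range. Following [10], put
$$\Delta_S(\tilde F,\tilde H)=(S)\int_Td(\tilde F,\tilde H)\,d\mu.$$

**Theorem 3.3** *Let $\mu$ be any finite continuous fuzzy measure on $T$, let $\sigma$ be sigmoidal, and let $\tilde F\in\mathcal L(T)$. Then*
$$\inf_{\tilde H\in\mathcal N_*[\sigma]}\Delta_S(\tilde F,\tilde H)=\inf_{\tilde H\in\mathcal R}\Delta_S(\tilde F,\tilde H)=\inf_{E\in\mathcal B}\Big[\mu(E)\vee\tfrac12D(\tilde F;T\setminus E)\Big].$$

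**Proof.** Let $\tilde H\in\mathcal R$ and $a>\Delta_S(\tilde F,\tilde H)$. Put $E=\{d(\tilde F,\tilde H)\ge a\}$. Since $a\wedge\mu(E)<a$, we have $\mu(E)<a$. Proposition 3.1 gives $D(\tilde F;T\setminus E)\le2a$. So the last infimum is at most the middle one, which is at most the first.

Conversely, fix $E\in\mathcal B$ with $D(\tilde F;T\setminus E)<\infty$, and fix $\epsilon>0$. Theorem 2.1 gives a compact $K\subset T\setminus E$ on which $\tilde F$ is continuous, with $\mu(T\setminus K)\le\mu(E)+\epsilon$. Theorem 3.1 gives $\tilde H\in\mathcal N_*[\sigma]$ such that
$$d(\tilde F,\tilde H)\le b:=\tfrac12D(\tilde F;T\setminus E)+\epsilon\qquad\text{on }K.$$
(If $K$ is empty, any network will do.) For $a>b$, the set $\{d(\tilde F,\tilde H)\ge a\}$ lies in $T\setminus K$. Hence $\Delta_S(\tilde F,\tilde H)\le b\vee(\mu(E)+\epsilon)$. □

**Remark 3.1** If $T\subset\mathbb R^n$, every function has defect zero, so every $\tilde F\in\mathcal L(T)$ is approximable. By Theorem 2.1(2), the Egoroff property of $\mu$ is enough in this case.

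The same holds for the networks of [10], with any bounded continuous nonconstant $\sigma$. On the compact set $K$, the function $\tilde F$ is uniformly close to a sum $\sum_kg_k(x)\tilde F(x_k)$, where $(g_k)$ is a continuous partition of unity. Each $g_k$ is a uniform limit of real networks with one hidden layer [6]. So sub-additivity can be deleted from the main theorem of [10].

## 4 Size, depth and activation of the approximating networks

The ***size*** of a network is the number of its weights and thresholds, a fuzzy number counting as one parameter. In Theorem 4.1, errors are uniform over all inputs supported in $[0,1]^n$. Let $\mathcal U_n$ be the class of levelwise 1-Lipschitz functions whose values on these inputs are supported in $[-1,1]$.

**Theorem 4.1** *Let $\sigma$ be sigmoidal.*

(1) *Every $\tilde F\in\mathcal U_n$ can be approximated within $\epsilon\in(0,1)$ by a network in $\mathcal N_*[\sigma]$ of size at most $C_n\epsilon^{-2n}$.*

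(2) *Suppose that $\sigma$ is piecewise polynomial with finitely many pieces, and fix $k$. For all small $\epsilon$, some $\tilde F\in\mathcal U_n$ requires size at least $c_{n,k,\sigma}\,\epsilon^{-2n}/\log(1/\epsilon)$ in $\mathcal N_k[\sigma]$, even with fuzzy weights.*

**Proof.** (1) As in Theorem 3.2, it suffices to work on the set $K$ of boxes in $[0,1]^n$. We make Proposition 3.2 explicit, with $\rho=1/N$ and $e=4\rho$.

Consider the boxes $A\subset[-\rho,1+\rho]^n$ with vertices in $\rho\mathbb Z^n$. By left continuity, the set
$$\{\alpha:\min[\tilde F(A)]_\alpha>c+\rho\}$$
is empty or of the form $(\gamma,1]$. In the second case put $(A,\gamma)$ in $\mathcal A^+$. Define $\mathcal A^-$ likewise by the condition $\max[\tilde F(A)]_\alpha<c-\rho$.

For $(A,\gamma)\in\mathcal A^+$ and $s>\gamma$, the Lipschitz bound gives $\min[\tilde F(A^\rho)]_s\ge c$. The symmetric statement holds for $\mathcal A^-$. Since $\tilde F$ has defect zero on boxes, (a) and (c) follow. For (b), take the smallest grid box containing $B_z^\rho$. It is within $2\rho$ of $B_z$, so its output endpoints differ from $L_z,U_z$ by at most $2\rho$.

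For $n=1$, the network $\tilde Q$ has size $O(N)$. For $n\ge2$, divide each family into $O(N^{2n-1})$ groups, so that the boxes in a group differ only in $b_1$. Call a pair *active* at level $s$ if $\gamma<s$. Let $\beta(s)$ be the largest $b_1$ among the active pairs of a group, or the smallest $b_1$ of the group if none is active.

Use a single network $\tilde P$ for each group. In it, take the least $\gamma$ of the group, and replace $b_1$ by the fuzzy threshold with cuts $[\beta(s),\beta(1)]$. Then $P^-$ equals that of the largest active pair, and is at most $\eta$ if there is none. Also $P^+$ equals that of the largest pair. So the conclusion of (P1) holds if some pair of the group satisfies its hypothesis, and those of (P2) and (P3) hold if all pairs do. The proof of Proposition 3.3 now gives $\tilde Q$ of size $O(N^{2n-1})$.

Finally take $R=1$ and $m=2N$ in (3.3). The error is at most $6/N$, and the size is $O(N^{2n})$.

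(2) We use the counting method of [2, 23]. Choose $\tau=1/N$ with $8n\epsilon<\tau\le16n\epsilon$. Let $\Gamma$ be the set of boxes in $[0,1]^n$ with vertices in $\tau\mathbb Z^n$, so that $|\Gamma|$ is of order $\epsilon^{-2n}$. Let $w(B)$ be the sum of the side lengths of $B$. For $\Sigma\subset\Gamma$ put
$$g_\Sigma(B)=\frac{w(B)+\min(1,\inf_{A\in\Sigma}d(B,A))}{4n},\qquad[\tilde F_\Sigma(\tilde X)]_\alpha=[0,g_\Sigma([\tilde X]_\alpha)].$$
The function $g_\Sigma$ is 1-Lipschitz, and moving one endpoint of $B$ outwards cannot decrease it. So $\tilde F_\Sigma\in\mathcal U_n$. An $\epsilon$-approximation $\tilde H$ of $\tilde F_\Sigma$ recovers $\Sigma$ as
$$\Big\{B\in\Gamma:\max[\tilde H(B)]_1<\frac{w(B)+\tau/2}{4n}\Big\}.\tag{4.1}$$

Networks of size at most $S$ have $S^{O(S)}$ wirings. Fix one, and regard the endpoints of the level-1 cuts of its parameters as at most $2S$ real variables. By Warren's theorem [22], $m$ polynomials of degree at most $\delta$ in $v$ variables have at most $(C\delta m)^v$ sign patterns.

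Partition the parameter space layer by layer, so that on each part all endpoints computed so far, on all inputs in $\Gamma$, are polynomials of bounded degree. Each layer needs two refinements. The first compares the four endpoint products in each multiplication. The second compares the endpoints of each sum with the breakpoints of $\sigma$, or at the output with the bound in (4.1). Each refinement involves $O(S|\Gamma|)$ polynomials.

Hence at most $(S|\Gamma|)^{O(S)}$ sets (4.1) occur. To obtain all $2^{|\Gamma|}$ subsets we need $S\ge c|\Gamma|/\log|\Gamma|$. □

The four-layer class used in [14, 10] has a linear second hidden layer:
$$\mathcal H[\sigma]=\Big\{\sum_i\tilde W_i\Big(\sum_j\tilde V_{ij}\,\sigma(\tilde X\tilde U_j+\tilde\Theta_j)\Big)\Big\}.$$
With a fuzzy input this class is too small, so the two nonlinear layers in Theorem 3.1 are necessary for $n=1$. A related limitation of real ReLU networks with one hidden layer appears in [17].

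**Proposition 4.1** *There is a levelwise 1-Lipschitz $\tilde F$ and a three-point set $K$ such that $d_K(\tilde F,\tilde H)\ge\frac17$ for every continuous $\sigma$ and every $\tilde H\in\mathcal H[\sigma]\cup\mathcal N_1[\sigma]$.*

**Proof.** Let $\tilde F$ send a cut $[l,u]$ to $[-r,r]$, where $r=\max(0,\min(-l,u))$. Let $K$ consist of $I=[-1,0]$, $J=[0,1]$ and $I\cup J$. We work at level 1, and write $w$ for length and $|W|=\max_{x\in W}|x|$.

Each map $B\mapsto V\sigma(BU+\Theta)$ preserves unions, and its values at $I$ and $J$ intersect. So a sum $S$ of such maps satisfies
$$w(S(I\cup J))\le w(S(I))+w(S(J)).$$
Take $p\in S(\{0\})$. For an interval $W$, the inclusion $WS\subset W(S-p)+Wp$ gives
$$w(WS(I\cup J))\le2|W|\,w(S(I\cup J))+|p|\,w(W)\le3\,[w(WS(I))+w(WS(J))].$$
The inequality between the two ends survives summation and the addition of constants. If the error is $\epsilon$, it yields $2-2\epsilon\le3(2\epsilon+2\epsilon)$. □

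Finally, the hypothesis that $\sigma$ is bounded, continuous and nonconstant suffices for real inputs, but not for fuzzy inputs.

**Proposition 4.2** *Let $\sigma(x)=\sum_{j\ge0}10^{-j}\cos(100^jx)$. There is a three-point set on which every network in $\bigcup_{k\ge1}\mathcal N_k[\sigma]$ is at distance at least $\frac14$ from the identity map.*

**Proof.** An interval of length at least $2\pi100^{-j}$ contains two consecutive extremal points of the $j$th term. Between them that term changes by $2\cdot10^{-j}$, and all other terms together change by at most $(\pi+2)10^{-j}/9$. Also $\sigma$ is bounded and $\frac12$-Hölder. So $w(\sigma(I))$ is comparable to $\min(1,w(I))^{1/2}$, uniformly in $I$. Hence there is $R\ge2$ such that
$$w(J)\le R\,w(I)\quad\text{implies}\quad w(\sigma(J))\le\tfrac R2\,w(\sigma(I)).$$
Lengths add under sums and scale under real weights. By induction, every network $G$ with real parameters and at least one hidden layer satisfies
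$$w(G([0,R]))\le\tfrac R2\,w(G([0,1])).$$

Suppose that $\tilde H$ is within $\epsilon$ of the identity at $0$, $R$ and $[0,1]$. Replace each parameter by a point of its level-1 cut. The resulting network $G$ satisfies $G(B)\subset[\tilde H(B)]_1$ for every interval $B$. Since $G([0,R])$ contains $G(0)$ and $G(R)$, we get $R-2\epsilon\le\frac R2(1+2\epsilon)$. Thus $\epsilon\ge R/(2R+4)\ge\frac14$. □
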